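# Dissipativity-based Lipschitz certificates for 3D convolutional layers lose an unbounded factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we show that state space certificates for the Lipschitz constant of convolutional layers are not tight up to any constant once the signal has three dimensions. We construct single-channel 3D kernels of size $k$ and Lipschitz constant at most one for which no state space realization, of any order, certifies a bound below $c(\log k)^{1/6}$. The same holds for every certified nonlinear network that fits such a layer up to a fixed mean square error. The proof builds three commuting contractions from a storage function on the integer lattice. It thereby also shows that von Neumann's inequality in three variables does not hold with any constant. Finally, we show that the worst-case loss stays bounded exactly when the output is delayed by at least a fixed fraction of the kernel size.

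## 1 Introduction

Convolutional neural networks (CNNs) process audio in one dimension, images in two, and video and volumetric medical data in three. Their robustness is commonly measured by the Lipschitz constant (Szegedy et al., 2014), which Fazlyab et al. (2019) bound by a semidefinite program. For CNNs, this program grows with the size of the input. Pauli et al. (2023) removed that dependence in one dimension by realizing each convolution in state space and imposing one dissipation inequality per layer. With the state space model of Roesser (1975), the method extends to multidimensional signals (Gramlich et al., 2023; Pauli et al., 2024a,b), and it underlies the Lipschitz-bounded LipKernel layers (Pauli et al., 2024c). The resulting bound depends on the realization, and additional states can improve it (Pauli et al., 2024b). This raises the question of how good the bound is for the best realization.

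For a single linear layer, that question leads to a classical problem. By the realization theory of Agler (1990) and Grinshpan et al. (2016), the best certifiable bound is the supremum of $\|p(T_1,\dots,T_d)\|$ over commuting contractions $T_i$, where $p$ is the symbol of the kernel. For $d\le2$, this equals the Lipschitz constant by the theorems of von Neumann and Andô (1963). For $d\ge3$, it can be larger (Varopoulos, 1974; Crabb and Davie, 1975), and the ratio is unbounded when $d$ is allowed to grow (Varopoulos, 1974; Dixon, 1976).

Whether the ratio is bounded for a *fixed* $d\ge3$ has, to our knowledge, been open since the 1970s; see Pisier (2001, Chapter 1) and Paulsen (2002, Chapter 5). The closest result is due to Hartz (2025), who proved a constant bound for homogeneous polynomials in three variables and polylogarithmic upper bounds in general. We know of no earlier lower bound that grows with the degree in a fixed dimension.

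Our main contribution is to show that the ratio is unbounded for every $d\ge3$, already for one channel. Section 2 states the problem, and Section 3 gives a self-contained construction of the counterexample. In Section 4, we extend the lower bound to nonlinear networks and determine how much output delay restores a constant factor. Section 5 concludes.

**Notation:** We write $e_i$ for the unit vectors of $\mathbb Z^d$, $\mathbf 1$ for the all-ones vector, and $\mathbb T$ for the unit circle. Inequalities between vectors hold componentwise. For $n\in\mathbb N_0^d$, we set $z^n=z_1^{n_1}\cdots z_d^{n_d}$ and $T^n=T_1^{n_1}\cdots T_d^{n_d}$. A contraction is a linear operator of norm at most one, and $\|x\|_P^2=x^\top Px$. The symbol $\Delta$ denotes the difference of two instances of a variable.

## 2 Problem statement

A kernel of size $k$ is a map $K:\mathbb Z^d\to\mathbb R^{c_{\rm out}\times c_{\rm in}}$ supported in $\{0,\dots,k-1\}^d$. It defines the convolutional layer
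$$y(n)=(K*u)(n)=\sum_mK(m)\,u(n-m).\tag{1}$$
Its symbol is $p_K(z)=\sum_mK(m)z^m$. Its Euclidean Lipschitz constant over all input sizes is
$$\operatorname{Lip}(K)=\max_{z\in\mathbb T^d}\|p_K(z)\|.$$

A *Roesser system* on the cube $Q=\{0,\dots,R-1\}^d$ passes one finite-dimensional state along each axis:
$$\big(x_1(n+e_1),\dots,x_d(n+e_d),\,y(n)\big)=G_n\big(x_1(n),\dots,x_d(n),\,u(n)\big),\qquad n\in Q,\tag{2}$$
with $x_i(n)=0$ whenever $n_i=0$. The maps $G_n$ may be nonlinear and may depend on the site $n$.

**Definition 1 (Dissipativity).** The system (2) is *$\gamma$-dissipative* if there are $P_1,\dots,P_d\succ0$ such that, for every $n$ and any two arguments of the map $(x^+,y)=G_n(x,u)$,
$$\sum_{i=1}^d\|\Delta x_i^+\|_{P_i}^2+\|\Delta y\|^2\le\sum_{i=1}^d\|\Delta x_i\|_{P_i}^2+\gamma^2\|\Delta u\|^2.\tag{3}$$

Summing (3) over $Q$ shows that $u\mapsto y$ is $\gamma$-Lipschitz. A *realization* of $K$ is a single matrix $G_n=G$ for which (2) computes (1) on every cube. In that case, (3) is the linear matrix inequality
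$$G^\top\operatorname{blkdiag}(P_1,\dots,P_d,I)\,G\preceq\operatorname{blkdiag}(P_1,\dots,P_d,\gamma^2I).$$
Let $\gamma_*(K)$ be the infimum of all feasible $\gamma$ over all realizations of $K$, with no limit on the state dimension. Then $\gamma_*(K)\ge\operatorname{Lip}(K)$.

A certification method may also pad the kernel with zeros, which replaces $K$ by the delayed kernel $K_N(m)=K(m-N\mathbf 1)$. This preserves the Lipschitz constant but may lower $\gamma_*$. We therefore define the worst-case loss
$$\Gamma_d(k,N)=\sup_K\frac{\gamma_*(K_N)}{\operatorname{Lip}(K)},$$
where $K$ ranges over the nonzero kernels of size $k$ with any numbers of channels.

**Problem 1.** For fixed $d\ge3$, decide whether $\sup_k\Gamma_d(k,0)$ is finite. If it is not, find out how large $N$ must be for $\Gamma_d(k,N)$ to remain bounded.

## 3 Unbounded conservatism for 3D convolutional layers

The following theorem answers the first part of Problem 1.

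**Theorem 2.** Let $L\ge1$, $N\ge0$ and $k>(N+1)3^{L^3}$ be integers. There is a single-channel 3D kernel $K$ of size $k$ with
$$\operatorname{Lip}(K)\le1\qquad\text{and}\qquad\gamma_*(K_N)\ge\frac{\sqrt L}{18}.$$

The proof considers the sum of the kernel entries over a particular set of $L^3$ positions. In Sections 3.1 and 3.2, we develop a bound which limits this sum to $(3L+1)\gamma$ for a $\gamma$-dissipative layer. In Section 3.3, we choose the positions and construct a 1-Lipschitz layer for which the sum has order $L^{3/2}$. Section 3.4 combines the two estimates.

### 3.1 Testing certificates with commuting contractions

A dissipation inequality survives if the states are damped on their way between sites. This gives the following site-dependent form of the easy direction of Agler's theorem.

**Lemma 3.** Let (2) be linear and $\gamma$-dissipative, with scalar input and output related by $y(b)=\sum_{a\le b}J(b,a)u(a)$. Let $T_1,\dots,T_d$ be commuting contractions on a real Hilbert space $\mathcal H$. Then, for all $\xi,\eta\in\mathcal H$,
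$$\Big|\sum_{a,b\in Q,\ a\le b}J(b,a)\,\langle T^{b-a}\xi,\eta\rangle\Big|\le\gamma\,|Q|\,\|\xi\|\,\|\eta\|.\tag{4}$$
In particular, $\|p_K(T)\|\le\gamma_*(K)$ for every single-channel kernel $K$.

*Proof.* We run the system on $\mathcal H$-valued signals, replacing $G_n$ by $G_n\otimes I$ and $P_i$ by $P_i\otimes I$. This preserves (3). We also apply $I\otimes T_i$ to each state that leaves a site in direction $i$, which can only decrease the left side of (3).

Now feed in $u(a)=\xi$ at every site. Since the $T_i$ commute, every increasing lattice path from $a$ to $b$ collects the same factor $T^{b-a}$. Hence
$$y(b)=\sum_{a\le b}J(b,a)\,T^{b-a}\xi.$$
Summing (3) over $Q$ gives $\sum_b\|y(b)\|^2\le\gam^2|Q|\|\xi\|^2$, and (4) follows from the Cauchy–Schwarz inequality.

For a realization of $K$, we have $J(b,a)=K(b-a)$. Dividing (4) by $|Q|$ and letting $R\to\infty$ proves the last claim. ∎

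### 3.2 Commuting contractions from a storage function

Throughout this subsection, $d=2r+1$ is odd. Theorem 2 uses the case $r=1$.

**Definition 4 (Separated sets and height).** A finite set $\Lambda\subset\mathbb N_0^d$ is *separated* if all coordinates of its elements are odd and, for all $\lambda,\lambda'\in\Lambda$ and all $i$,
$$\lambda_i>\lambda'_i\quad\Longrightarrow\quad\lambda_i\ge2\lambda'_i.$$
For $S\subset\{1,\dots,d\}$, write $\lambda\le_S\lambda'$ if $\lambda_i\le\lambda_i'$ for all $i\in S$. An *$S$-chain* is a subset of $\Lambda$ whose elements are pairwise comparable under $\le_S$. The *height* $h(\Lambda)$ is the largest size of an $S$-chain with $|S|=r+1$.

**Lemma 5.** Let $\Lambda$ be separated, and let $\sigma:\mathbb N_0^d\to\{0,\pm1\}$ be supported in $\Lambda$. There are commuting contractions $T_1,\dots,T_d$ on a finite-dimensional real Hilbert space and vectors $\xi,\eta$ such that
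$$\langle T^n\xi,\eta\rangle=\sigma(n)\quad\text{for all }n\in\mathbb N_0^d,\qquad\|\xi\|\,\|\eta\|\le1+\binom d{r+1}h(\Lambda).\tag{5}$$

The operators have the block triangular form familiar from Foguel (1964) and Pisier (1997). The new ingredients are a Hankel matrix truncated by a majority rule, and a norm obtained from an available storage function in the sense of Willems (1972).

*Proof.* **Step 1: Commuting operators with the required coefficients.** Choose a cube $B=\{0,\dots,Z\}^d$ containing $\Lambda$. We identify $\mathbb R^B$ with the functions on $\mathbb N_0^d$ that vanish outside $B$, and denote its standard basis by $(\delta_c)$. Let $V_i\delta_c=\delta_{c+e_i}$ if $c+e_i\in B$, and $V_i\delta_c=0$ otherwise. These truncated shifts commute.

For $b,c\in\mathbb N_0^d$, set
$$\Theta(b,c)=\begin{cases}\sigma(b+c)&\text{if }c_j>b_j\text{ for at least }r+1\text{ indices }j,\\0&\text{otherwise.}\end{cases}$$
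This vanishes unless $b,c\in B$, so we may regard $\Theta$ as a matrix on $\mathbb R^B$. On $\mathbb R^B\oplus\mathbb R^B$, define
$$T_i=\begin{bmatrix}I&0\\\Theta&I\end{bmatrix}\begin{bmatrix}V_i&0\\0&V_i^\top\end{bmatrix}\begin{bmatrix}I&0\\\Theta&I\end{bmatrix}^{-1}=\begin{bmatrix}V_i&0\\X_i&V_i^\top\end{bmatrix},\qquad X_i=\Theta V_i-V_i^\top\Theta.$$
The $T_i$ commute because they are jointly similar to commuting matrices. The lower left block of $T^n$ is $\Theta V^n-(V^n)^\top\Theta$. Every element of $\Lambda$ has positive coordinates, so the $(0,0)$ entry of this block is
$$\Theta(0,n)-\Theta(n,0)=\sigma(n).\tag{6}$$

**Step 2: The entries of $X_i$.** We have
$$X_i(b,c)=\Theta(b,c+e_i)-\Theta(b+e_i,c).$$
Both terms vanish unless $\lambda=b+c+e_i$ belongs to $\Lambda$. In that case, $b_i+c_i$ is even, and $b_j\ne c_j$ for all $j\ne i$.

The two majority tests differ only in coordinate $i$, where they ask whether $c_i+1>b_i$ and whether $c_i>b_i+1$, respectively. By parity, these answers differ exactly when $c_i=b_i$. Consequently, $X_i(b,c)=\sigma(\lambda)$ if
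$$\lambda=b+c+e_i\in\Lambda,\qquad c_i=b_i,\qquad\#\{j\ne i:c_j>b_j\}=r,\tag{7}$$
and $X_i(b,c)=0$ otherwise.

Under (7), the remaining $r$ indices satisfy $c_j<b_j$. Hence $X_i$ is symmetric. Let $\nu_i(c)$ be the number of nonzero entries in column $c$ of $X_i$, which is also the number in row $c$. We set $\nu_i(c)=0$ for $c\notin B$.

**Step 3: The storage function.** Define
$$w(c)=1+\max\sum_t\nu_{i_t}(c^t),$$
where the maximum is over all finite lattice paths with $c^0=c$ and $c^{t+1}=c^t+e_{i_t}$. By construction,
$$w(c)\ge w(c+e_i)+\nu_i(c)\qquad\text{and}\qquad w(c)\ge1.\tag{8}$$
We claim that
$$w(0)\le1+\binom d{r+1}h(\Lambda).\tag{9}$$

Fix a path. Each entry counted on a step from $c$ to $c'=c+e_i$ determines some $\lambda\in\Lambda$ through (7), and different entries on the same step give different $\lambda$. On this step, the number of coordinates $j$ in which the path exceeds $\lambda_j/2$ rises from $r$ to $r+1$. That number never decreases, so each $\lambda$ is counted at most once along the path.

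Assign to a counted $\lambda$ the set $S=\{j:c'_j>\lambda_j/2\}$. Then $|S|=r+1$ and
$$\lambda_j/2<c'_j\le\lambda_j\qquad\text{for all }j\in S.$$
Suppose that $\lambda'$ is assigned the same set $S$ and is counted on a step ending at $c''\ge c'$. Then
$$\lambda_j<2c'_j\le2c''_j\le2\lambda'_j\qquad\text{for all }j\in S,$$
and separation forces $\lambda\le_S\lambda'$. Thus, the counted elements with a given $S$ form an $S$-chain. This proves (9).

**Step 4: Contractivity.** Equip $\mathbb R^B\oplus\mathbb R^B$ with the Hilbert norm
$$\|(f,g)\|^2=\sum_cw(c)f(c)^2+\sum_b\frac{g(b)^2}{w(b)}.$$
Write $T_i(f,g)=(V_if,\tilde g)$, where
$$\tilde g(b)=g(b+e_i)+\sum_cX_i(b,c)f(c).$$
Row $b$ of $X_i$ has $\nu_i(b)$ nonzero entries, each equal to $\pm1$. The Cauchy–Schwarz inequality gives
$$\tilde g(b)^2\le\big(w(b+e_i)+\nu_i(b)\big)\left(\frac{g(b+e_i)^2}{w(b+e_i)}+\sum_c|X_i(b,c)|f(c)^2\right).$$
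By (8), the first factor is at most $w(b)$. We divide by $w(b)$, sum over $b$, and use (8) a second time:
$$\|T_i(f,g)\|^2\le\sum_c\big(w(c+e_i)+\nu_i(c)\big)f(c)^2+\sum_b\frac{g(b)^2}{w(b)}\le\|(f,g)\|^2.$$
Hence every $T_i$ is a contraction.

Finally, take $\xi=(\delta_0,0)$ and $\eta=(0,w(0)\delta_0)$. Both have squared norm $w(0)$, and $\langle(f,g),\eta\rangle=g(0)$. Now (5) follows from (6) and (9). ∎

### 3.3 A 1-Lipschitz kernel with large entries

We return to $d=3$. For $t=(t_1,t_2,t_3)\in\{0,\dots,L-1\}^3$, set $\bar t_i=L-1-t_i$ and
$$\pi_1(t)=\bar t_1L^2+t_2L+t_3,\qquad\pi_2(t)=t_1L^2+\bar t_2L+t_3,\qquad\pi_3(t)=t_1L^2+t_2L+\bar t_3.$$
Each $\pi_i$ ranks the triples lexicographically, with the order of the $i$-th entry reversed. Define
$$\mu(t)=\big(3^{\pi_1(t)},3^{\pi_2(t)},3^{\pi_3(t)}\big),\qquad\Lambda_0=\big\{\mu(t):t\in\{0,\dots,L-1\}^3\big\}.$$

**Lemma 6.** The set $\Lambda_0$ is separated, has $L^3$ elements, and satisfies $h(\Lambda_0)\le L$.

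*Proof.* The first two claims hold because the coordinates are powers of 3 and $\pi_1$ is injective.

Suppose that $t$ and $t'$ first differ in position $m$, with $t_m<t'_m$. Then $\pi_m(t)>\pi_m(t')$, whereas $\pi_i(t)<\pi_i(t')$ for $i\ne m$. Hence the only two-element set $S$ for which $\mu(t)$ and $\mu(t')$ are comparable is $\{1,2,3\}\setminus\{m\}$. The elements of a chain for this $S$ therefore have distinct values of $t_m$, so there are at most $L$ of them. ∎

The next construction nests three copies of a Rudin–Shapiro type recursion, which Fournier (1974) used to prescribe lacunary coefficients of bounded analytic functions in one variable.

**Lemma 7.** There is a real polynomial $p(z)=\sum_{n\ge0}\hat p(n)z^n$, of degree at most $(3^{L^3}-1)/2$ in each of its three variables, such that
$$\max_{\mathbb T^3}|p|\le1\qquad\text{and}\qquad\hat p(\lambda)=(\mathrm eL)^{-3/2}\quad\text{for all }\lambda\in\Lambda_0.$$

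*Proof.* Put $a=L^{-1/2}$. For complex numbers $v_0,\dots,v_{L-1}$ of modulus at most one, define $\Phi(v)$ as $\mathrm e^{-1/2}$ times the upper right entry of
$$\begin{bmatrix}1&av_0\\-a\bar v_0&1\end{bmatrix}\cdots\begin{bmatrix}1&av_{L-1}\\-a\bar v_{L-1}&1\end{bmatrix}.$$
The $j$-th factor is a unitary matrix multiplied by $(1+a^2|v_j|^2)^{1/2}$. Therefore,
$$|\Phi(v)|\le\mathrm e^{-1/2}(1+1/L)^{L/2}\le1.$$
Expanding the product yields
$$\Phi(v)=\mathrm e^{-1/2}\sum_{s\ge0}(-1)^sa^{2s+1}\sum_{j_1<\dots<j_{2s+1}}v_{j_1}\bar v_{j_2}v_{j_3}\cdots\bar v_{j_{2s}}v_{j_{2s+1}}.\tag{10}$$
In every term, the variables with the smallest and the largest index are not conjugated.

For $z\in\mathbb T^3$, define successively
$$p_{t_1t_2}(z)=\Phi\big((z^{\mu(t)})_{t_3}\big),\qquad p_{t_1}(z)=\Phi\big((p_{t_1t_2}(z))_{t_2}\big),\qquad p(z)=\Phi\big((p_{t_1}(z))_{t_1}\big).$$
Then $|p|\le1$ on $\mathbb T^3$. By (10), $p$ is a real linear combination of monomials $z^n$ with
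$$n=\sum_t\varepsilon_t\,\mu(t),\qquad\varepsilon_t\in\{0,\pm1\},\qquad\varepsilon\ne0.$$

We check that all these exponents are nonnegative. Fix a monomial and a coordinate $i$, and let $t^*$ maximize $\pi_i$ among the triples with $\varepsilon_t\ne0$. Since $\pi_i$ is lexicographic, $t_1^*$ is the smallest or the largest first entry that occurs. Likewise, $t_2^*$ is extreme among the occurring triples with first entry $t^*_1$, and $t_3^*$ is extreme among those that begin with $(t_1^*,t_2^*)$.

The factor $z^{\mu(t^*)}$ is thus conjugated at none of the three levels, and $\varepsilon_{t^*}=1$. It follows that
$$n_i\ge3^{\pi_i(t^*)}-\sum_{0\le j<\pi_i(t^*)}3^j>0.$$
So $p$ is a polynomial. Its degree in each variable is at most $\sum_{0\le j<L^3}3^j=(3^{L^3}-1)/2$.

Finally, balanced ternary expansions are unique, so $n_1$ determines $\varepsilon$. The exponent $\mu(t)$ therefore arises only by taking $s=0$ in (10) at all three levels. Its coefficient is $(\mathrm e^{-1/2}a)^3$. ∎

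### 3.4 Lower bound on the certified gain

To account for the delay, we use a rescaling that works in any dimension. Let $M=2(N+1)$, and let $N'$ be the odd number in $\{N,N+1\}$. Suppose that the coordinates of $\Lambda_0$ are powers of 3, and that $p$ has degree at most $(3^q-1)/2$ in each variable. Define a kernel $K$ and a set $\Lambda$ by
$$p_K(z)=z^{(N'-N)\mathbf 1}\,p(z_1^M,\dots,z_d^M),\qquad\Lambda=N'\mathbf 1+M\Lambda_0.\tag{11}$$

The degree of $p_K$ in each variable is at most $(N+1)3^q$, so $K$ has size $k$ for every $k>(N+1)3^q$. Moreover,
$$\operatorname{Lip}(K)=\max_{\mathbb T^d}|p|,\qquad K_N(N'\mathbf 1+Mn)=\hat p(n).$$
The coordinates of $\Lambda$ are odd. Since $M\ge N'$, we also have $N'+M3^{j+1}\ge2(N'+M3^j)$ for $j\ge0$. Hence $\Lambda$ is separated, and $h(\Lambda)=h(\Lambda_0)$.

*Proof of Theorem 2.* Apply (11) with $q=L^3$ to the set and the polynomial of Section 3.3. Then $\operatorname{Lip}(K)\le1$. Take $T,\xi,\eta$ from Lemma 5, with $\sigma$ the indicator function of $\Lambda$. Lemmas 3, 6 and 7 give
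$$\Big(\frac L{\mathrm e}\Big)^{3/2}=\sum_{\lambda\in\Lambda}K_N(\lambda)=\langle p_{K_N}(T)\xi,\eta\rangle\le(3L+1)\,\|p_{K_N}(T)\|\le4L\,\gamma_*(K_N).$$
The claim follows from $4\mathrm e^{3/2}<18$. ∎

The same computation, applied directly to $p$ and $\Lambda_0$, answers the question from operator theory.

**Corollary 8.** For every $L\ge1$, there are commuting contractive matrices $T_1,T_2,T_3$ and a scalar polynomial $p\neq0$, of degree less than $3^{L^3}$ in each variable, such that
$$\|p(T_1,T_2,T_3)\|\ge\frac{\sqrt L}{18}\max_{\mathbb T^3}|p|.$$
Hence no constant $C$ makes $\|p(T)\|\le C\max_{\mathbb T^3}|p|$ valid for all polynomials and all commuting triples of contractions.

**Remark 9.** The third dimension enters through the majority rule, which lets two coordinates constrain a path at every counted step. As a result, $L^3$ positions require storage of order only $L$. A bounded symbol can have coefficient sum of order $\sqrt{L^3}$ on the same positions.

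## 4 Deep networks and output delay

### 4.1 Deep CNNs

One might hope to avoid the loss by approximating the layer with a nonlinear network. Consider a CNN with stride-one convolutions and pointwise activations, certified layer by layer as in Pauli et al. (2023, 2024b,c). Layer $l$ maps $u^{l-1}$ to $u^l$ and satisfies
$$\sum_i\|\Delta x_i^{l,+}\|_{P_i^l}^2+\|\Delta u^l\|_{Y_l}^2\le\sum_i\|\Delta x_i^l\|_{P_i^l}^2+\|\Delta u^{l-1}\|_{Y_{l-1}}^2,$$
with $Y_0=\gamma^2I$ and with $Y_l=I$ in the last layer. Adding these inequalities shows that the whole network, with its states stacked, is a $\gamma$-dissipative Roesser system. The next theorem therefore covers such networks of any depth and width.

**Theorem 10.** Let $K$ be the kernel constructed for Theorem 2, and let $R\ge30(N+k)$. Let $u$ have independent standard Gaussian entries on $Q$ and vanish elsewhere. If the input-output map $F$ of a $\gamma$-dissipative Roesser system satisfies
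$$\frac1{|Q|}\,\mathbb E\sum_{b\in Q}\big(F(u)(b)-(K_N*u)(b)\big)^2\le\frac1{100},\tag{12}$$
then $\gamma\ge\sqrt L/40$.

*Proof.* Set $\bar J(b,a)=\mathbb E[F(u)(b)\,u(a)]$ and $E=\{(b,a)\in Q^2:b-a\in\Lambda\}$. We first show that
$$\sum_{(b,a)\in E}\bar J(b,a)\le4L\gamma|Q|.\tag{13}$$

Suppose that all $G_n$ are smooth. For each input, the linearization of (2) along the resulting trajectory is a linear $\gamma$-dissipative system. Its input-output matrix is the Jacobian of $F$. By Lemmas 3 and 5, this Jacobian satisfies the bound in (13). Gaussian integration by parts identifies $\bar J$ with the expected Jacobian, which proves (13) in the smooth case.

In general, we mollify each $G_n$. This preserves (3) by Jensen's inequality. Since the $G_n$ are Lipschitz and $Q$ is finite, the resulting input-output maps converge uniformly to $F$. Thus (13) passes to the limit.

The variables $u(a)$ are orthonormal, so (12) and Bessel's inequality imply
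$$\sum_{a,b\in Q}\big(\bar J(b,a)-K_N(b-a)\big)^2\le\frac{|Q|}{100}.$$
Every coordinate of every $\lambda\in\Lambda$ is less than $N+k\le R/30$. Hence
$$(29/30)^3L^3|Q|\le|E|\le L^3|Q|.$$
By the Cauchy–Schwarz inequality,
$$\sum_{(b,a)\in E}\bar J(b,a)\ge\frac{|E|}{(\mathrm eL)^{3/2}}-\frac{\sqrt{|E||Q|}}{10}\ge\Big(\mathrm e^{-3/2}\big(\tfrac{29}{30}\big)^3-\tfrac1{10}\Big)L^{3/2}|Q|\ge\frac{L^{3/2}|Q|}{10}.$$
Comparing this with (13) completes the proof. ∎

### 4.2 Dependence on dimension and delay

We now answer the second part of Problem 1.

**Theorem 11.** Let $d\ge3$, and set
$$\ell=\log_2\frac{N+k}{N+1},\qquad\alpha_d=\max\Big\{\frac16,\frac{d-6}4\Big\}.$$
There is a constant $c_d>0$ such that, for all $k\ge1$ and $N\ge0$,
$$c_d\,\ell^{\,\alpha_d}\le\Gamma_d(k,N)\le\Big(1+\frac{\lceil\ell\rceil}2\Big)^{d-2}.$$
In particular, $\Gamma_d(k,N)$ is bounded along a sequence of pairs $(k,N)$ if and only if $k/(N+1)$ is bounded.

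Appendix 1 proves the lower bound. The upper bound is essentially due to Hartz (2025), and Appendix 2 gives the argument for matrix coefficients and delays.

**Remark 12.** The exponents in Theorem 11 do not match. For $d=3$, they are $1/6$ and $1$. Also, our examples require extremely large kernels. They rule out a uniform approximation guarantee, but they do not indicate a large loss at the kernel sizes used in practice.

## 5 Conclusion and future work

We showed that dissipativity certificates for convolutional layers lose an unbounded factor in every dimension $d\ge3$, whereas the best realization is lossless for $d\le2$. Neither additional states nor nonlinear layers remove this loss. An output delay proportional to the kernel size is necessary and sufficient to keep it bounded in the worst case. The exact exponent of the logarithm remains to be determined.

## Appendix

### Appendix 1: Proof of the lower bound in Theorem 11

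Since $\Gamma_d\ge1$, we may assume that $\ell$ is large in terms of $d$. The size condition $k>(N+1)3^q$ holds whenever $1\le q\le\ell/2$, because $4^q\ge1+3^q$.

A lower bound obtained from Lemma 3 carries over to all higher dimensions. Indeed, we can keep the symbol $p_K$ and set $T_i=I$ for the added variables. The proof of Theorem 2 with $L=\lfloor(\ell/2)^{1/3}\rfloor$ thus gives the exponent $1/6$. It remains to obtain the exponent $(d-5)/4$ for odd $d=2r+1$. As in Dixon (1976), we combine a combinatorial design with random signs.

By Bertrand's postulate, there is a prime $q\ge d$ with $\ell/8\le q\le\ell/2$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$ and set
$$\Lambda_0=\big\{(3^{f(1)},\dots,3^{f(d)}):f\in\mathbb F_q[x],\ \deg f\le r\big\}.$$
Any $r+1$ coordinates determine $f$. Hence $|\Lambda_0|=q^{r+1}$, and $\sum_{i\in S}f(i)$ strictly increases along each $S$-chain with $|S|=r+1$. This gives $h(\Lambda_0)\le(r+1)q$.

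For independent uniform signs $\sigma_f$, consider the multilinear form
$$\Psi(\zeta_1,\dots,\zeta_d)=\sum_f\sigma_f\prod_{i=1}^d\zeta_{i,f(i)},\qquad\zeta_i\in\mathbb C^q.$$
Put $\beta=\sqrt{2(dq+1)q^{r+1}}$. At each point of $\{\pm1\}^{dq}$, Hoeffding's inequality bounds the probability of $|\Psi|>\beta$ by $2\mathrm e^{-(dq+1)}$. By a union bound, some choice of signs satisfies $|\Psi|\le\beta$ at all these points, and hence on $[-1,1]^{dq}$.

Splitting each $\zeta_i$ into real and imaginary parts, we obtain $|\Psi|\le2^d\beta$ on $\mathbb T^{dq}$. Therefore,
$$p(z)=\sum_f\sigma_f\prod_{i=1}^dz_i^{3^{f(i)}}\qquad\text{satisfies}\qquad\max_{\mathbb T^d}|p|\le2^d\beta.$$

We rescale by (11) and apply Lemma 5 with the same signs, so that $\langle p_{K_N}(T)\xi,\eta\rangle=q^{r+1}$. Lemma 3 now yields
$$\Gamma_d(k,N)\ge\frac{q^{r+1}}{\big(1+\binom d{r+1}(r+1)q\big)\,2^d\beta}\ge c'_d\,q^{r/2-1}=c'_d\,q^{(d-5)/4}$$
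for some $c'_d>0$. ∎

### Appendix 2: Proof of the upper bound in Theorem 11

We use two published results about a matrix polynomial $p$, where $p(T)=\sum_n\hat p(n)\otimes T^n$.

1. **Andô (1963).** Any two commuting contractions have a commuting unitary dilation. Consequently, $\|p(T_1,T_2)\|\le\max_{\mathbb T^2}\|p\|$.
2. **Grinshpan et al. (2016).** If the supremum of $\|p(T)\|$ over all commuting $d$-tuples of contractions is less than one, then $p(z)=D+CZ(I-AZ)^{-1}B$ for a finite contractive matrix $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ and $Z=\operatorname{blkdiag}(z_1I_{n_1},\dots,z_dI_{n_d})$.

The second statement provides a 1-dissipative realization with $P_i=I$. If it is complex, we regard its states as real vectors of twice the dimension and keep the real part of the output. By scaling,
$$\gamma_*(K_N)\le\sup_T\|p_{K_N}(T)\|.$$

Fix $T$ and write $p=p_{K_N}$. Expand $p(T_1,\dots,T_{d-1},\zeta)=\sum_jA_j\zeta^j$, and let $\beta$ be the maximum of its norm over $\zeta\in\mathbb T$. Then $A_j=0$ unless $N\le j<N+k$. Writing $T_d$ for $I\otimes T_d$, we have $A_jT_d=T_dA_j$.

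For each integer $s\ge1$, the block Hankel matrix $(A_{a+b})_{0\le a,b<s}$ has norm at most $\beta$. Indeed, after its columns are reversed, it is a submatrix of the operator of multiplication by $\sum_jA_j\zeta^j$. The block row and the block column with entries $I,T_d,\dots,T_d^{s-1}$ each have norm at most $\sqrt s$. With $\tau(x)=\max\{0,1-|x-1|\}$, it follows that
$$\Big\|\sum_j\tau\Big(\frac{j+1}s\Big)A_jT_d^j\Big\|=\frac1s\Big\|\sum_{0\le a,b<s}T_d^aA_{a+b}T_d^b\Big\|\le\beta.\tag{14}$$

Let $\rho=\lceil\ell\rceil$. We have
$$\tau(2^{-\rho}x)+\frac12\sum_{m=0}^{\rho-1}\tau(2^{-m}x)=1\qquad\text{for }1\le x\le2^\rho,$$
because the left side equals one at the powers of two in this range and is affine between them. We insert $x=(j+1)/(N+1)$ and apply (14) with $s=2^m(N+1)$ for $m=0,\dots,\rho$. This gives
$$\|p(T)\|\le\Big(1+\frac\rho2\Big)\max_{\zeta\in\mathbb T}\|p(T_1,\dots,T_{d-1},\zeta)\|.$$
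Repeating this step for the variables $d-1,\dots,3$ and applying Andô's inequality to the remaining two proves the bound. ∎
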